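# Tensor Trace-Ratio Problem with a Learned Orthogonal Transform: The Sample Limit of the Null-Space Closed-Form Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wu recently gave a closed-form solution of the tensor trace-ratio problem under the t-product. It annihilates the within-class scatter, but its rank hypothesis forces $m\le n_1$ for $m$ samples of size $n_1\times n_3$. We study how far this can be relaxed when the Fourier transform is replaced by a transform chosen after seeing the data. First, for almost every data tensor with $c$ classes, no unitary transform admits a $(c-1)$-dimensional projection of trace ratio one once $m>n_1+1+\frac{n_3-1}{2(c-1)}$. When $n_1\ge n_3+c-2$, this bound is attained on a set of positive measure. Second, typical data attain it asymptotically. Suppose that the noise is Gaussian and white along the tubes, that $n_1$ and $m-c$ are proportional to $n_3$, and that either $c$ or $m-n_1$ is bounded. If $m\le n_1+1+\frac{(1-\varepsilon)n_3}{2(c-1)}$, then with probability $1-e^{-\Omega(n_3)}$ some real orthogonal transform makes the closed form, applied to the centered data, exact. The proof combines a second-moment estimate on the orthogonal group with a Newton correction.

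**Keywords:** Tensor trace-ratio problem, Multilinear discriminant analysis, Tensor-tensor product, Tubal rank, Random equations.

**Mathematics Subject Classification (2020)** 15A69 · 60B20 · 62H30

## 1 Introduction

Images and other high-dimensional samples are often projected to a small subspace before they are classified. Linear discriminant analysis chooses the subspace by maximizing a ratio of traces, which in general calls for an iterative method [1]. When the samples are few there is a shortcut. The within-class scatter then has a large null space, and projecting into it sends each class to one point [2, 3]. Shi and Wu [4] turned this into a least-squares formula for the trace-ratio problem.

Tensor methods keep each sample as an $n_1\times n_3$ matrix and use the t-product [5] or a related product [6, 7]. Li and Wu [8] carried the least-squares formula over to this setting, assuming that $\mathrm{bcirc}(\mathcal X^T)$ has full row rank. This forces the number $m$ of samples to be at most $n_1$, which fails in all their experiments. Outside this range they treat the formula as an empirical approximation.

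The t-product is built on the Fourier transform, but other transforms give products with the same algebraic properties [9, 10]. Several methods learn an orthogonal transform from the data [11, 12]. Such a transform has $n_3(n_3-1)/2$ free parameters, so one may ask how many more samples it allows. To our knowledge, earlier guarantees for the closed form concern only a fixed transform.

Our contributions are the following.

- We show that, for almost every data tensor with $c$ classes, trace ratio one in dimension $c-1$ under a unitary transform requires
$$m\le n_1+1+\Big\lfloor \frac{n_3-1}{2(c-1)}\Big\rfloor. \tag{1}$$
For $n_1\ge n_3+c-2$ we construct a set of positive measure on which (1) is attained (Theorems 1 and 2).

- Our main result concerns Gaussian noise that is white along the tubes, with $n_1$ and $m-c$ proportional to $n_3$ (Theorem 4). For a fixed number of classes, the threshold is $n_1+(1+o(1))\frac{n_3}{2(c-1)}$. When $n_3/(2(c-1))$ tends to a non-integer limit, (1) is the threshold to the last sample.

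The bound (1) is a dimension count, and the work lies in attaining it. The equations are real, and they can be unsolvable on an open set of data even when the count is favorable (Example 2). The rows of the transform also cannot be found one at a time, because orthogonality leaves no freedom for the last one.

The closest existence results we know concern independent Gaussian polynomials on a sphere [13, 14]. Here there are $\Theta(n_3^2)$ dependent equations on the orthogonal group. We use the second moment of a planted likelihood ratio, as in [15], and amplify it by concentration, an idea of Frieze [16]. The factor two in (1) enters through the Brascamp–Lieb inequality of [17]. A result of [18] lets us correct approximate solutions to exact ones.

Section 2 fixes the setting. Section 3 proves the upper bound and its sharpness at finite sizes. Section 4 treats Gaussian data. Section 5 gives examples, and Section 6 concludes.

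## 2 Preliminaries

### 2.1 Notations

Tensors are written in calligraphic letters, and $\mathcal A^{(j)}$ is the $j$-th frontal slice of $\mathcal A$. We assume $1\le d\le p$ and $N\ge1$.

**Table 1.** Notations

| Notation | Description |
|---|---|
| $p=n_1,\ n=n_3$ | Size of one sample |
| $m,\ c$ | Numbers of samples and classes |
| $d=c-1$ | Reduced dimension |
| $N=m-c$ | Within-class degrees of freedom |
| $t=m-1-p=N-p+d$ | Number of excess samples |
| $\sigma_i(A)$ | The $i$-th largest singular value |
| $\Vert\cdot\Vert_2,\ \Vert\cdot\Vert_F$ | Spectral and Frobenius norms |

### 2.2 The $\star_M$-product

For a real tensor $\mathcal A$ with $n$ frontal slices and $u\in\mathbb C^n$, put $A(u)=\sum_j u_j\mathcal A^{(j)}$. Let $|\mathcal A|$ be the maximum of $\|A(u)\|_2$ over real unit vectors $u$. Then $|\mathcal A|\le\|\mathcal A\|_F$.

**Definition 1** ([9, 10]). A *transform* is an invertible matrix $M\in\mathbb C^{n\times n}$ whose rows $u_1^T,\dots,u_n^T$ are real or occur in conjugate pairs. The product $\mathcal C=\mathcal A\star_M\mathcal B$ is defined by $C(u_k)=A(u_k)B(u_k)$ for all $k$. The *tubal rank* is $\operatorname{rank}_M\mathcal A=\max_k\operatorname{rank}A(u_k)$.

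The condition on the rows is exactly what makes products of real tensors real [10, Lemma 2]. The t-product corresponds, up to scaling, to the unitary Fourier matrix.

### 2.3 Multilinear discriminant analysis

Let the samples be the lateral slices of $\mathcal X\in\mathbb R^{p\times m\times n}$. Let $\overline Y\in\mathbb R^{m\times d}$ be an orthonormal basis of the span of the centered class indicators. Let $Y_\perp\in\mathbb R^{m\times N}$ be an orthonormal basis of the orthogonal complement of all class indicators. Define
$$\mathcal R^{(j)}=\mathcal X^{(j)}Y_\perp,\qquad \mathcal H^{(j)}=\mathcal X^{(j)}\overline Y .$$
The centered data are $\overline X(u)=R(u)Y_\perp^T+H(u)\overline Y^T$. The transformed slices of the within-class and between-class scatter tensors are $R(u_k)R(u_k)^H$ and $H(u_k)H(u_k)^H$.

A projection tensor has transformed slices $V_k\in\mathbb C^{p\times d}$ with $V_k^HV_k=I$. They are real for real rows and conjugate for conjugate rows. The tensor trace-ratio problem is to maximize
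$$\frac{\sum_k\|H(u_k)^HV_k\|_F^2}{\sum_k\|H(u_k)^HV_k\|_F^2+\sum_k\|R(u_k)^HV_k\|_F^2}. \tag{2}$$

**Definition 2.** The *closed form* is the tensor with transformed slices $F_k=(\overline X(u_k)^H)^\dagger\,\overline Y$. It is *exact* for $M$ if $\overline X(u_k)^HF_k=\overline Y$ for every $k$.

This is the formula of [8] applied to the centered data. It is exact under the rank hypothesis of [8]. Our upper bounds hold for every projection tensor, so they also cover the uncentered formula.

## 3 A sample limit for the closed-form solution

### 3.1 A rank criterion

**Lemma 1.** Let $M$ be a transform.

(i) If the closed form is exact, then its $Q$-factor gives (2) the value one and is therefore optimal.

(ii) If some projection tensor gives (2) the value one, then $\operatorname{rank}_M\mathcal R\le p-d$.

(iii) If $\operatorname{rank}_M\mathcal R\le p-d$, then the closed form is exact for almost every $\mathcal H$.

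*Proof.* The equation $\overline X(u_k)^HF_k=\overline Y$ says that $R(u_k)^HF_k=0$ and $H(u_k)^HF_k=I$. This gives (i). The value one forces $R(u_k)^HV_k=0$ for all $k$, which gives (ii).

For (iii), choose $V_k$ with $R(u_k)^HV_k=0$. Each $\det(H(u_k)^HV_k)$ is a nonzero polynomial in $\mathcal H$. Where none vanishes, the equations are consistent, so the pseudoinverse solves them. ∎

In particular, if $t\le0$ then every transform satisfies the rank bound, because $N\le p-d$.

### 3.2 An upper bound

**Theorem 1.** For almost every $\mathcal X$, no projection tensor gives (2) the value one

(i) for a transform fixed in advance, if $t\ge1$;

(ii) for any unitary transform, if $2dt>n-1$;

(iii) for any transform, if $dt>n-1$.

*Proof.* Fix which rows are real and which are paired. In the three cases the transforms depend on at most $s=0$, $s=n(n-1)/2$ and $s=n(n-1)$ real parameters. For (ii), replacing each pair $u,\bar u$ by $\sqrt2\operatorname{Re}u,\sqrt2\operatorname{Im}u$ gives a real orthogonal matrix. For (iii), the rows matter only up to scale.

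The ranges of the $V_k$ depend on $nd(p-d)$ real parameters. For fixed parameters, the conditions $R(u_k)^HV_k=0$ are $Nnd$ independent real linear equations on $\mathcal R$. Hence the tensors with $\operatorname{rank}_M\mathcal R\le p-d$ for some allowed $M$ form a semialgebraic set of codimension at least
$$Nnd-nd(p-d)-s=ndt-s>0 .$$
Lemma 1(ii) finishes the proof. ∎

### 3.3 Sharpness at finite sizes

Call $\mathcal R$ *solvable* if $\operatorname{rank}_M\mathcal R\le p-d$ for some real orthogonal $M$. A *frame* $\omega=(M,V_1,\dots,V_n)$ consists of such an $M$ and real $p\times d$ matrices with orthonormal columns. It *solves* $\mathcal R$ if $R(u_k)^TV_k=0$ for all $k$.

To work near a frame, rotate the third mode so that $M=I$, and write $R_k=\mathcal R^{(k)}$. For a skew-symmetric $n\times n$ matrix $\Omega$ and matrices $Z_k\in\mathbb R^{p\times d}$ with $V_k^TZ_k=0$, define
$$\Phi_{\mathcal R}(\Omega,Z)=\big(R(e^{\Omega}e_k)^T(V_k+Z_k)\big)_{k\le n}.$$
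If $\Phi_{\mathcal R}$ has a zero, then $\mathcal R$ is solvable. The Jacobian at the origin is
$$J(\Omega,Z)_k=R_k^TZ_k+\sum_j\Omega_{jk}R_j^TV_k. \tag{3}$$

**Theorem 2.** Suppose that $t\ge1$, $2dt\le n-1$ and $p\ge n+d-1$. Then, for a set of $\mathcal X$ of positive measure, the closed form is exact for some real orthogonal transform.

*Proof.* Put $k_1=\lfloor p/d\rfloor$, $k_2=\lfloor N/t\rfloor$ and $w=\lfloor (n-1)/(dt)\rfloor\ge2$. Since $p-d=N-t\ge n-1$,
$$(k_1-1)(k_2-1)\ge w^2dt\ge (w+1)dt>n-1 .$$
Choose generic unit vectors $x_k\in\mathbb R^{k_1}$ and $y_k\in\mathbb R^{k_2}$. For each $j$, the projections of the $n-1$ matrices $x_ky_k^T$, $k\ne j$, onto $x_j^\perp\otimes y_j^\perp$ are linearly independent. So that space contains matrices $P_{jk}$, $k\ne j$, such that $x_l^TP_{jk}y_l$ is one for $l=k$ and zero otherwise.

Let $V_k=x_k\otimes I_d$ and $U_k=y_k\otimes I_t$, padded with zeros to $p$ and $N$ rows. Consider the linear space
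$$\mathbb L=\{\mathcal R:\ R_k^TV_k=0,\ R_kU_k=0\ \text{for all }k\}.$$
A generic element of $\mathbb L$ has $\operatorname{rank}R_k=N-t$ for all $k$. Then $R_k^TZ_k$ ranges over all matrices annihilated by $U_k^T$. Thus $J$ is onto as soon as the map
$$\Omega\mapsto\Big(\sum_j\Omega_{jk}V_k^TR_jU_k\Big)_k \tag{4}$$
is onto.

Take a basis $E_1,\dots,E_{dt}$ of $\mathbb R^{d\times t}$. With indices modulo $n$ and zero padding, set $R_j=\sum_{s=1}^{dt}P_{j,j-s}\otimes E_s$. This tensor lies in $\mathbb L$, and the $k$-th component of (4) becomes $\sum_s\Omega_{k+s,k}E_s$. Because $2dt\le n-1$, the unordered pairs $\{k,k+s\}$ are all distinct. So (4) is onto for this element of $\mathbb L$, and hence for a generic one.

By the implicit function theorem, an open set of tensors $\mathcal R$ is solvable. Lemma 1(iii) and Fubini's theorem complete the proof. ∎

## 4 Attaining the limit with Gaussian data

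In Sections 4.1–4.3 we fix an integer $d\ge1$ and numbers $\varepsilon\in(0,1)$ and $\gamma\ge1$. We let $n\to\infty$ with
$$n/\gamma\le p\le\gamma n,\qquad N\le(1-\varepsilon)\Big(p+\frac n{2d}\Big). \tag{5}$$
A small constant $\theta\in(0,1/4)$ will be chosen last. The letter $K$ denotes constants that may change from line to line. These constants and the $o(\cdot)$ terms may depend on $d,\varepsilon,\gamma,\theta$. The constants $K_0,K_1,K_2,b_0,b_1$ do not depend on $\theta$.

We will show that tensors with a well-conditioned solution have a neighborhood whose Gaussian measure is at least $e^{-O(\sqrt\theta\,n)}$. Concentration then puts nearly every tensor close enough to one of them for Newton's method to converge.

### 4.1 Probabilistic tools

We use the following standard facts about Gaussian vectors [19].

- A standard Gaussian $k\times l$ matrix has mean norm at most $\sqrt k+\sqrt l$. With probability at least $1-2e^{-s^2/2}$, its singular values lie within $\sqrt l+s$ of $\sqrt k$.
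- A $1$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $s$ with probability at most $e^{-s^2/2}$.
- For any measurable set $\mathbb A$, the standard Gaussian measure satisfies $\mathbb P(\mathbb A)\,\mathbb P(\operatorname{dist}(\cdot,\mathbb A)>s)\le e^{-s^2/4}$.
- A centered Gaussian tensor with dimensions $O(n)$ and covariance at most $2I$ satisfies $|\mathcal R|\le K_1\sqrt n$ with probability at least $1-e^{-n}$.

We also need two deeper results.

**Theorem A** ([17, Section 3.2.1]). Let $Q$ be Haar distributed on $O(n)$, and let $\varphi\ge0$ be an even measurable function on the sphere. Then
$$\mathbb E\prod_{k=1}^n\varphi(Qe_k)\le\big(\mathbb E\,\varphi(Qe_1)^2\big)^{n/2}.$$

**Theorem B** ([18, Section 2]). Let $X=A_0+\sum_ig_iA_i$, where the $A_i$ are self-adjoint $k\times k$ matrices and the $g_i$ are independent standard Gaussians. Let $X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, where $(s_i)$ is a free semicircular family. Put $\sigma^2=\|\sum_{i\ge1}A_i^2\|_2$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-s^2}$, every eigenvalue of $X$ is within a universal constant times $(v\sigma)^{1/2}(\log k)^{3/4}+vs$ of the spectrum of $X_{\rm free}$.

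**Lemma 2.** Let $u$ be uniform on the unit sphere of $\mathbb R^k$, let $E$ be a subspace of dimension $s$, and let $0\le\lambda<k-s-1$. Then
$$\mathbb E\operatorname{dist}(u,E)^{-\lambda}\le\Big(\frac{k}{k-s-\lambda-1}\Big)^{s/2}.$$

*Proof.* The squared distance has a beta distribution, and the expectation equals
$$\frac{\Gamma(\frac k2)\,\Gamma(\frac{k-s-\lambda}2)}{\Gamma(\frac{k-s}2)\,\Gamma(\frac{k-\lambda}2)} .$$
Apply $\sqrt{x-1/2}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$ repeatedly. ∎

**Lemma 3.** Let $U$ be a tuple of independent, uniformly distributed $k\times l$ matrices with orthonormal columns, and put $s^2=(k+l+1)/k^2$. Let $G$ be a linear map from such tuples to $nd\times nd$ matrices. Suppose that, for the Frobenius norms, it has operator norm at most $L$ and squared Hilbert–Schmidt norm at most $h$.

(i) If $0\le2\lambda s^2L^2<1$, then $\mathbb E\exp(\lambda\|G(U)\|_F^2)\le\exp\big(\lambda s^2h/(1-2\lambda s^2L^2)\big)$.

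(ii) If $\tau\ge4sL\sqrt{nd}$, and $r$ is the number of singular values of $G(U)$ above $2\tau$, then $\mathbb E\exp\big(\tau^2r/(4s^2L^2)\big)\le2$.

*Proof.* Realize each matrix of $U$ as the orthonormal polar factor of a standard Gaussian matrix $\Gamma$. The other factor is independent of it and has mean $aI$ for some $a>0$. We have $\mathbb E\sum\sigma_i(\Gamma)^2=kl$ and $\mathbb E\sum\sigma_i(\Gamma)^4=kl(k+l+1)$, so Hölder's inequality gives $a\ge1/s$. By Jensen's inequality, replacing $U$ by $\Gamma/a$ can only increase the mean of a convex function. Now (i) follows from the formula for a Gaussian quadratic form.

For (ii), the covariance of $G(\Gamma/a)$ is at most $s^2L^2I$. Hence its mean spectral norm is at most $2sL\sqrt{nd}\le\tau/2$. Its Frobenius distance $\varphi$ to the spectral-norm ball of radius $\tau$ is convex and $sL$-Lipschitz in $\Gamma$, and has median zero. Thus $\mathbb E\exp(\varphi^2/(4s^2L^2))\le2$. The same bound holds for $G(U)$, where $\varphi^2\ge\tau^2r$. ∎

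### 4.2 A planted model

Give the domain of $\Phi_{\mathcal R}$ the norm defined by $\|(\Omega,Z)\|^2=d\|\Omega\|_F^2+\sum_k\|Z_k\|_F^2$. Put $b_0=\varepsilon/(5\sqrt\gamma)$ and $K_0=2+2\sqrt{\gamma d}$. Let $\mathbb A$ be the set of tensors with $|\mathcal R|\le K_1\sqrt n$ that are solved by a frame at which $JJ^T\succeq b_0^2nI$.

**Lemma 4.** There is $b_1>0$ such that every tensor within Frobenius distance $2b_1\sqrt n$ of $\mathbb A$ is solvable.

*Proof.* For any tensor $\mathcal R$, any $n\times n$ matrix $U$ and any $p\times d$ matrices $V'_k$, the tuple $(R(Ue_k)^TV_k')_k$ has norm at most
$$|\mathcal R|\min\Big\{\|U\|_2\|V'\|_F,\ \|U\|_F\max_k\|V'_k\|_F\Big\}.$$
So on the unit ball the first two derivatives of $\Phi_{\mathcal R}$ are bounded by $|\mathcal R|$ times a constant depending only on $d$. Also, $\Phi_{\mathcal R}$ is linear in $\mathcal R$ and $\|\Phi_{\mathcal R}(0)\|\le\|\mathcal R\|_F$.

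Perturb an element of $\mathbb A$ by at most $2b_1\sqrt n$, with $b_1$ small. The new map $\Phi$ has $\|\Phi(0)\|\le2b_1\sqrt n$. Its Jacobian satisfies $JJ^T\succeq s^2I$ with $s=b_0\sqrt n/2$. Its derivative is $L$-Lipschitz on the unit ball, for some $L\ge s$ of order $\sqrt n$.

On the ball of radius $s/(2L)$ in the range of $J^T$, the map $x\mapsto x-J^\dagger\Phi(x)$ contracts distances by a factor $1/2$. It preserves this ball if $2b_1\sqrt n\le s^2/(4L)$, which holds for small $b_1$. Its fixed point is a zero of $\Phi$. ∎

**Lemma 5.** Let $(I,V_1,\dots,V_n)$ be a frame such that $V=[V_1,\dots,V_n]$ satisfies $\|V\|_2\le2K_0$. Let $R_k=(I-V_kV_k^T)\Gamma_k$, with independent standard Gaussian $\Gamma_k$. Then, for any $a\in[1,\sqrt2]$, we have $a\mathcal R\in\mathbb A$ with probability $1-o(1)$, uniformly in the frame.

*Proof.* The frame solves $\mathcal R$, and the bound on $|a\mathcal R|$ was recalled above. It remains to bound $J$, and we may take $a=1$.

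By (3) and independence, $\mathbb E\|J(\Omega,Z)\|^2\le N\|(\Omega,Z)\|^2$. For $Y=(Y_k)$ with $Y_k\in\mathbb R^{N\times d}$, put $h_{jk}=\langle R_j,V_kY_k^T\rangle$. Then
$$\|J^TY\|^2=\sum_k\|R_kY_k\|_F^2+\frac1{2d}\sum_{j<k}(h_{jk}-h_{kj})^2 .$$
For $j\ne k$, the variables $h_{jk}$ and $h_{kj}$ are independent and centered. Moreover $h_{kk}=0$ and
$$\sum_j\mathbb Eh_{jk}^2=n\|Y_k\|_F^2-\|V^TV_kY_k^T\|_F^2\ge(n-4K_0^2)\|Y_k\|_F^2 .$$
Therefore
$$\mathbb EJ^TJ\preceq NI,\qquad \mathbb EJJ^T\succeq\Big(p+\frac n{2d}-O(1)\Big)I .$$

Write $J=\sum_ig_iA_i$. Realize the semicircular family as $s_i=l_i+l_i^*$, where the $l_i$ are isometries with orthogonal ranges. The operator $\sum A_i^T\otimes l_i$ is bounded below by $\lambda_{\min}(\mathbb EJJ^T)^{1/2}$, and $\sum A_i^T\otimes l_i^*$ has norm at most $\sqrt N$. Their sum is $J_{\rm free}^*$, so (5) gives $J_{\rm free}J_{\rm free}^*\succeq4b_0^2n$ for large $n$.

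Apply Theorem B to
$$X=\begin{bmatrix}\sqrt n\,I&J\\J^T&-\sqrt n\,I\end{bmatrix}.$$
By a Schur complement, $X_{\rm free}$ has no spectrum in $(-\sqrt n,\sqrt{n+4b_0^2n})$. Here $\sigma=O(\sqrt n)$. Also $v=O(1)$, because
$$\|J\|_F^2=d\sum_k\|R_k\|_F^2+\frac1{2d}\sum_j\|R_j^TV\|_F^2\le(d+2K_0^2)\sum_k\|\Gamma_k\|_F^2 .$$
So with probability $1-o(1)$ the eigenvalue $\sqrt{n+\lambda_{\min}(JJ^T)}$ of $X$ is at least $\sqrt{n+4b_0^2n}-o(\sqrt n)$. This gives $JJ^T\succeq b_0^2nI$. ∎

We now choose a distribution on frames. Put $p_0=\lceil\theta p\rceil$, $q=p-p_0$ and $\mu=n^{-1/2}\log n$. Fix $p_0\times d$ matrices $S_k$ with orthonormal columns such that $S=[S_1,\dots,S_n]$ satisfies
$$\sqrt\theta\,\|S\|_2\le K_0,\qquad\|S_j^TS_k\|_F\le\mu\quad(j\ne k).$$
Independent uniform matrices have these properties with probability $1-o(1)$, by the Gaussian facts above.

Let $M$ be Haar distributed. Independently, let $T_1,\dots,T_n$ be independent uniform $q\times d$ matrices with orthonormal columns, and set
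$$V_k=\begin{bmatrix}\sqrt\theta\,S_k\\ \sqrt{1-\theta}\,T_k\end{bmatrix}.$$
The fixed part $S_k$ identifies slice $k$. We will use it to control pairs of frames that nearly share a direction.

Call the frame *regular* if $T=[T_1,\dots,T_n]$ satisfies $\|T\|_2\le K_0$ and $\|T_j^TT_k\|_F\le\mu$ for $j\ne k$. This has probability $1-o(1)$. It implies $\|V\|_2\le2K_0$ and $\|V_j^TV_k\|_F\le\mu$ for $j\ne k$.

Let $P_\omega$ be the orthogonal projector of $\mathbb R^{p\times n}$ onto the $nd$-dimensional space $\{\sum_kV_kx_ku_k^T:x_k\in\mathbb R^d\}$. The frame solves $\mathcal R$ exactly when $P_\omega$ annihilates all $N$ lateral slices of $\mathcal R$. Put
$$\kappa=\frac dp,\qquad\nu=\frac1{n\log n},\qquad \Delta_\omega=\kappa(I-P_\omega)-(1-\nu)P_\omega .$$
Let $f_\omega$ be the density, relative to the standard Gaussian measure, of a tensor with independent centered Gaussian lateral slices of covariance $I+\Delta_\omega$. Define
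$$f=\mathbb E_\omega\big[\mathbf 1_{\{\omega\text{ regular}\}}f_\omega\big].$$

A sample from $f_\omega$ is $\sqrt{1+\kappa}$ times a tensor as in Lemma 5, plus an error of mean squared norm $\nu Nnd=o(n)$. Let $\mathbb A'$ be the $b_1\sqrt n$-neighborhood of $\mathbb A$. Then $\mathbb E[f\mathbf 1_{\mathbb A'}]\ge1/2$ for large $n$, and the Cauchy–Schwarz inequality gives
$$\mathbb P(\mathbb A')\ge\frac1{4\,\mathbb Ef^2}. \tag{6}$$

### 4.3 Theoretical analysis of the second moment

Take two frames $\omega$ and $\omega'$. By rotation we may assume $M=I$. Then $Q=M'$ is Haar distributed, with rows $u_j'^T$. For an $nd\times nd$ matrix $G$, write $Q\circ G$ for the matrix with $d\times d$ blocks $Q_{jk}G_{jk}$. The cosines of the principal angles between the ranges of $P_\omega$ and $P_{\omega'}$ are the singular values $\sigma_i$ of
$$C=Q\circ(V'^TV).$$

A Gaussian integral gives $\mathbb E[f_\omega f_{\omega'}]=\det(I-\Delta_\omega\Delta_{\omega'})^{-N/2}$. Put $g=1-\nu$. The plane of the $i$-th principal angle contributes $(1+\kappa g)^2-(\kappa+g)^2\sigma_i^2$ to this determinant. Each of the other $n(p-2d)$ dimensions contributes $1-\kappa^2$. Expanding the logarithms, we obtain
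$$\mathbb E[f_\omega f_{\omega'}]=\exp\Big(\frac N2\Big(\Psi-\frac{nd^2}p\Big)+O(1)\Big),\qquad\Psi=-\sum_i\log(1-\zeta^2\sigma_i^2), \tag{7}$$
where $\zeta=(\kappa+g)/(1+\kappa g)\le1-\nu/2$. Each term of $\Psi$ is thus at most $\ell=\log(2/\nu)=(1+o(1))\log n$.

We split $Q$ according to the size of its entries. Put $\eta=n^{-1/6}$ and $\tau=\eta\log n=\mu/\eta^2$. Let
$$\Lambda_j=\{k:|Q_{jk}|>\eta\},\qquad a_k=\sum_{j:\,k\in\Lambda_j}Q_{jk}^2 .$$
Note that $|\Lambda_j|\le\eta^{-2}$. Let $Q_L$ keep the entries with $k\in\Lambda_j$, and put $Q_s=Q-Q_L$ and $C_L=Q_L\circ(V'^TV)$.

Let $P_j$ be the orthogonal projector onto the sum of the ranges of the $V_k$ with $k\in\Lambda_j$. Define $\widetilde P_j$ likewise from the $T_k$. Introduce the block diagonal matrices
$$A=\operatorname{diag}(a_kI_d),\qquad B=\operatorname{diag}(V_j'^TP_jV_j'),\qquad\widetilde B=\operatorname{diag}(T_j'^T\widetilde P_jT_j'),$$
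and put $\Psi_A=-\log\det(I-A)$ and $\Psi_B=-\log\det(I-\widetilde B)$. Dropping the first $p_0$ coordinates does not increase the distance to a subspace, so
$$I-B\succeq(1-\theta)(I-\widetilde B). \tag{8}$$
Finally, put
$$G_1=Q\circ(S^TS-I),\qquad G_2=Q_s\circ(T'^TT),\qquad G_3=Q\circ(S^TS).$$
Let $r_1$ and $r_2$ count the singular values of $G_1$ and $G_2$ above $2\tau$.

The next lemma is the central estimate. It bounds $\Psi$ in two ways, one using the orthogonal group and the other using the projections.

**Lemma 6.** Uniformly over pairs of regular frames,
$$\Psi\le(1+o(1))\Big[\|C-C_L\|_F^2+\min\{\Psi_A,\ \Psi_B+4\theta\Psi_A\}\Big]+\ell\,(r_1+r_2).$$

*Proof.* Put $r_3=\lfloor256\operatorname{tr}A/\log^2n\rfloor$ and $r=r_1+r_2+r_3$. List eigenvalues in decreasing order, and for $i>r$ let
$$z_i=\min\{\lambda_{i-r}(A),\lambda_{i-r}(B)\}.$$
The proof has three stages.

**(i) An additive comparison.** The Gram matrix of $(V_k)_{k\in\Lambda_j}$ has norm at most $1+\mu/\eta^2=1+\tau$. Equivalently, $\sum_{k\in\Lambda_j}V_kV_k^T\preceq(1+\tau)P_j$. For block vectors $x,y$ it follows that
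$$\|C_Lx\|^2\le\sum_j\Big\|\sum_{k\in\Lambda_j}Q_{jk}V_kx_k\Big\|^2\le(1+\tau)\,x^TAx,$$
$$\|C_L^Ty\|^2\le\sum_j\sum_{k\in\Lambda_j}\|V_k^TV_j'y_j\|^2\le(1+\tau)\,y^TBy .$$
The second line uses the Cauchy–Schwarz inequality in each column of $Q$. Using (8), we also get
$$\|C_L\|_F^2\le\operatorname{tr}A,\qquad
\|C_L\|_F^2\le(1+\tau)\sum_j\Big(\max_{k\in\Lambda_j}Q_{jk}^2\Big)\operatorname{tr}B_{jj}\le(1+\tau)(\theta\operatorname{tr}A+\operatorname{tr}\widetilde B). \tag{9}$$

Next,
$$C-C_L=\theta\big[Q_s\circ I+G_1-Q_L\circ(S^TS-I)\big]+(1-\theta)G_2 .$$
Here $\|Q_s\circ I\|_2\le\eta$. The absolute row and column sums of $Q_L$ are at most $1/\eta$, so $\|Q_L\circ(S^TS-I)\|_2\le\mu/\eta$. Thus $\sigma_{r+1}(C-C_L)\le6\tau$. Weyl's inequality gives $\sigma_i\le\sqrt{(1+\tau)z_i}+6\tau$, and hence
$$z_i\ge\sigma_i^2-13\tau\qquad(i>r). \tag{10}$$

**(ii) A multiplicative comparison.** Put $\xi=\mu^2\log^2n$. We claim that
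$$1-z_i\le K(1-\sigma_i^2+\xi)\qquad(i>r). \tag{11}$$

Let $\delta_k=1-Q_{kk}^2$ and $D=\operatorname{diag}(\sqrt{\delta_k+\xi}\,I_d)$. Let $I_0=\{k:\delta_k\le1/2\}$, so that $|I_0|\le2\operatorname{tr}A$. Split $D^{-1}G_1D^{-1}$ into two parts.

- The blocks with both indices outside $I_0$ form a matrix with at most $r_1$ singular values above $4\tau$, and $4\tau\le1/8$ for large $n$.
- The other blocks have squared Frobenius norm at most $2|I_0|\mu^2/\xi\le4\operatorname{tr}A/\log^2n$. This is because the diagonal blocks of $G_1$ vanish and $\sum_{k\ne j}Q_{jk}^2=\sum_{k\ne j}Q_{kj}^2=\delta_j$. So this part has at most $r_3$ singular values above $1/8$.

Hence $D^{-1}G_1D^{-1}$ has at most $r$ singular values above $1/4$. The span of the first $i$ right singular vectors of $C$ therefore contains a subspace of dimension $i-r$ on which
$$\|D^{-1}G_1x\|\le\tfrac14\|Dx\| .$$

Take $x$ in this subspace, and let $y$ be the same combination of the left singular vectors. Then $\|y\|=\|x\|$, and the matrix $W=\sum_k(V_kx_ke_k^T-V_k'y_ku_k'^T)$ satisfies
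$$\|W\|_F^2=2\|x\|^2-2y^TCx\le2(1-\sigma_i^2)\|x\|^2 .$$
Let $\Xi$ have block rows $x_ke_k^T-y_ku_k'^T$. Then
$$W=V'\Xi+\sum_k(V_k-V_k')x_ke_k^T, \tag{12}$$
and the first $p_0$ rows of $W$ are $\sqrt\theta\,S\Xi$.

Project the $k$-th block row of $\Xi$ orthogonally to $u_k'$, or to $e_k$. This shows that $\sum\delta_k\|x_k\|^2$ and $\sum\delta_k\|y_k\|^2$ are both at most $\|\Xi\|_F^2$. So $\|Dx\|\|Dy\|\le\|\Xi\|_F^2+\xi\|x\|^2$, and
$$\theta^{-1}\|W\|_F^2\ge\|S\Xi\|_F^2=\|\Xi\|_F^2-2y^TG_1x\ge\tfrac12\big(\|\Xi\|_F^2-\xi\|x\|^2\big).$$
Combining this with (12) and $\|V'\|_2\le2K_0$ gives
$$\sum_k\Big(\delta_k\|x_k\|^2+\|(V_k-V_k')x_k\|^2\Big)\le K(1-\sigma_i^2+\xi)\|x\|^2 . \tag{13}$$

If $k\in I_0$, then $k\in\Lambda_k$. In that case $1-a_k\le\delta_k$ and $x_k^T(I-B_{kk})x_k\le\|(V_k-V_k')x_k\|^2$. If $k\notin I_0$, then $1\le2\delta_k$. So $x^T(I-A)x$ and $x^T(I-B)x$ are both at most twice the left side of (13). The Courant–Fischer theorem gives (11).

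**(iii) Summation.** Let $\psi(z)=-\log(1-z)-z$, which is increasing on $[0,1]$. We have
$$\Psi\le\|C\|_F^2+\sum_i\min\{\psi(\sigma_i^2),\ell\}.$$
The terms with $i\le r$ contribute at most $\ell r$. Those with $\sigma_i^2<1/\log n$ contribute at most $\|C\|_F^2/\log n$. Every other term is at most $(1+o(1))\psi(z_i)$, as two cases show.

- If $1-\sigma_i^2\ge\sqrt\tau$, then (10) gives $\psi(\sigma_i^2)-\psi(z_i)\le13\sqrt\tau$, whereas $\psi(\sigma_i^2)\ge1/(2\log^2n)$.
- If $1-\sigma_i^2<\sqrt\tau$, then (11) gives $\psi(z_i)\ge\min\{-\log(1-\sigma_i^2),-\log\xi\}-K$. This minimum tends to infinity, and $-\log\xi=(1-o(1))\ell$.

Since $C_L$ and $C-C_L$ have disjoint supports,
$$\Psi\le(1+o(1))\Big[\|C-C_L\|_F^2+\|C_L\|_F^2+\sum_{i>r}\psi(z_i)\Big]+\ell r .$$
By (9), the last two terms in the bracket total at most $\operatorname{tr}A+\operatorname{tr}\psi(A)=\Psi_A$.

For the other bound, let $\beta=\lambda_{i-r}(\widetilde B)$. By (8), $1-z_i\ge(1-\theta)(1-\beta)$. If $z_i>\beta$, then
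$$\psi(z_i)-\psi(\beta)\le z_i\log\frac{1-\beta}{1-z_i}\le2\theta\lambda_{i-r}(A).$$
So by (9), the same two terms also total at most $(1+\tau)(\Psi_B+3\theta\Psi_A)$. Finally, $\ell r_3=o(1)\Psi_A$. ∎

**Lemma 7.** For fixed $\omega$ and random $\omega'$,
$$\mathbb E\exp\Big[\Big(1-\frac\varepsilon3\Big)\Big(\frac q2\Psi_B+\frac n{4d}\Psi_A\Big)\Big]\le e^{o(n)} .$$

*Proof.* Condition on $Q$. The blocks $\widetilde B_{jj}$ are then independent. The determinant of $I-\widetilde B_{jj}$ is a product of $d$ squared distances. Each is the distance from a column of $T_j'$ to the span of the range of $\widetilde P_j$ and the earlier columns.

Given the earlier columns, the next one is uniform on the sphere in their orthogonal complement. Within that complement, the relevant subspace has dimension at most $d|\Lambda_j|=o(n)$. Lemma 2 gives
$$\mathbb E\big[e^{(1-\varepsilon/3)q\Psi_B/2}\,\big|\,Q\big]\le K^{\sum_j|\Lambda_j|}\le e^{K\Psi_A/\eta^2}=e^{o(n)\Psi_A}.$$

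It remains to bound $\mathbb E\prod_k(1-a_k)^{-(1-\varepsilon/4)n/4}$. Each $a_k$ is the same even function of the $k$-th column of $Q$. By Theorem A, it suffices to show that
$$\mathbb E(1-a_1)^{-(1-\varepsilon/4)n/2}\le1+o(1).$$

Suppose that exactly $s$ coordinates of $u=Qe_1$ exceed $\eta$ in modulus, and let $E$ be their coordinate subspace. Then $1-a_1=\operatorname{dist}(u,E)^2\le e^{-s\eta^2}$, so
$$(1-a_1)^{-(1-\varepsilon/4)n/2}\le e^{-\varepsilon ns\eta^2/16}\operatorname{dist}(u,E)^{-(1-\varepsilon/8)n}.$$
Sum over the possible $E$ and apply Lemma 2. The expectation is at most
$$\sum_{0\le s\le\eta^{-2}}\big(Kne^{-\varepsilon n\eta^2/16}\big)^s=1+o(1).\qquad∎$$

**Lemma 8.** For every sufficiently small $\theta$, and $n$ large, $\mathbb Ef^2\le\exp(K_2\sqrt\theta\,n)$.

*Proof.* Fix a regular $\omega$. We have $\|C-C_L\|_F\le\|G_2\|_F+\theta\|G_3\|_F$, and hence
$$\|C-C_L\|_F^2\le(1+\sqrt\theta)\|G_2\|_F^2+2\theta^{3/2}\|G_3\|_F^2 .$$
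By (5),
$$\frac N2\min\{\Psi_A,\Psi_B+4\theta\Psi_A\}\le(1-\varepsilon)\Big[\frac p2(\Psi_B+4\theta\Psi_A)+\frac n{4d}\Psi_A\Big].$$
So for regular $\omega'$, small $\theta$ and large $n$, Lemma 6 gives
$$\frac N2\Psi\le\frac{1-\varepsilon/3}{1+\varepsilon/2}\Big(\frac q2\Psi_B+\frac n{4d}\Psi_A\Big)+\frac N2\Big[(1+2\sqrt\theta)\|G_2\|_F^2+3\theta^{3/2}\|G_3\|_F^2+\ell r_1+\ell r_2\Big].$$

Exponentiate, and drop the requirement that $\omega'$ be regular. Apply Hölder's inequality, with exponent $1+\varepsilon/2$ for the first term and $4+8/\varepsilon$ for each of the other four. The first factor is $e^{o(n)}$ by Lemma 7. The others are bounded by Lemma 3.

- Given $Q$, the matrix $G_2$ is linear in $T'$, with $L=K_0\eta$, $h=nd^2$ and $s^2=(1+o(1))/q$. Its factor is at most $\exp\big((1+2\sqrt\theta)\frac{Nnd^2}{2q}+o(n)\big)$.
- The matrix $G_3$ is linear in $Q$, with $L=\sqrt d$, $h=K_0^2nd/\theta$ and $s^2\le3/n$. Its factor is $e^{O(\sqrt\theta\,n)}$, with a constant independent of $\theta$.
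- The matrix $G_1$ is linear in $Q$, with $L=\mu\le\eta$. For both $G_1$ and $G_2$, the number $\tau^2/(4s^2L^2)$ is at least of order $n\log^2n$, while $N\ell=O(n\log n)$. So the factors for $r_1$ and $r_2$ are at most $2$.

Insert these bounds into (7). Since $q=(1-\theta)p+O(1)$, the term $-Nnd^2/(2p)$ cancels the exponent of the $G_2$ factor up to $O(\sqrt\theta\,n)$. Averaging over $\omega$ proves the lemma. ∎

### 4.4 The threshold

**Theorem 3.** Fix $d\ge1$, $\varepsilon\in(0,1)$ and $\gamma\ge1$. There is $b>0$ such that, for large $n$ and all $p,N$ satisfying (5), the following holds. With probability at least $1-e^{-bn}$, a standard Gaussian tensor in $\mathbb R^{p\times N\times n}$ has tubal rank at most $p-d$ for some real orthogonal transform.

*Proof.* By Lemma 4, every tensor within distance $b_1\sqrt n$ of $\mathbb A'$ is solvable. By (6), Lemma 8 and Gaussian concentration, the remaining tensors have probability at most
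$$4\exp\big(K_2\sqrt\theta\,n-b_1^2n/4\big).$$
Neither $b_1$ nor $K_2$ depends on $\theta$, so we may choose $\theta$ with $K_2\sqrt\theta<b_1^2/8$. ∎

We return to discriminant analysis. In the *Gaussian model*, each sample is its class mean plus $\Sigma^{1/2}\Gamma$. The matrices $\Gamma\in\mathbb R^{n_1\times n_3}$ are standard Gaussian and independent across samples. The class means and the row covariance $\Sigma\succ0$ are arbitrary.

**Theorem 4.** Fix $\varepsilon\in(0,1)$, $\gamma\ge1$ and $d_0\ge1$. There is $b>0$ such that the following holds in the Gaussian model for large $n_3$. Suppose that $n_1$ and $m-c$ lie in $[n_3/\gamma,\gamma n_3]$, and that $\min\{c-1,\ m-n_1-1\}\le d_0$.

(i) If $m\le n_1+1+\frac{(1-\varepsilon)n_3}{2(c-1)}$, then with probability at least $1-e^{-bn_3}$ the closed form is exact for some real orthogonal transform.

(ii) If $m>n_1+1+\frac{n_3-1}{2(c-1)}$, then almost surely no unitary transform admits a projection tensor of trace ratio one.

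*Proof.* Part (ii) is Theorem 1(ii).

For (i), the tensors $\mathcal R$ and $\mathcal H$ are independent, and $\mathcal H$ has a density. By Lemma 1(iii), it suffices to show that $\mathcal R$ is solvable. Multiplying its slices by $\Sigma^{-1/2}$ preserves ranks and makes it standard Gaussian. We may assume $t\ge1$, and the hypothesis reads $2dt\le(1-\varepsilon)n$.

If $d\le d_0$, then $N\le p+(1-\varepsilon)n/(2d)$. This implies (5) with a smaller $\varepsilon$, and Theorem 3 applies.

If $t\le d_0$, then $p\le N+(1-\varepsilon)n/(2t)$. Transpose every frontal slice, and apply Theorem 3 with $(N,p,t)$ in place of $(p,N,d)$. The tubal rank obtained is at most $N-t=p-d$. ∎

**Remark 1.** If $n_3/(2(c-1))$ tends to a non-integer limit, then for small $\varepsilon$ no integer $m$ falls between (i) and (ii). In that regime (1) is the exact threshold.

**Remark 2.** The same results determine the least tubal rank of a standard Gaussian tensor in rectangular formats. Let $p/n\to\alpha>0$ and $(N-p)/n\to\beta>0$, where $1/(2\beta)$ is not an integer. By Theorem 3 and the count in Theorem 1, the minimum over unitary transforms equals $p-\lfloor1/(2\beta)\rfloor$ with probability tending to one.

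For a fixed number of classes and moderate class means, the value one cannot even be approached above the threshold.

**Theorem 5.** Fix $c\ge2$, $\varepsilon>0$ and $\gamma\ge1$. Consider the Gaussian model with $\Sigma=I$ and class means of Frobenius norm at most $\gamma\sqrt n$. Suppose that $p,m\in[n/\gamma,\gamma n]$ and $2dt\ge(1+\varepsilon)n$. There is $b>0$ such that, for large $n$, with probability at least $1-e^{-bn}$ the ratio (2) is at most $1-b$ for all unitary transforms and all projection tensors.

*Proof.* Outside an event of probability $2e^{-n}$, we have $|\mathcal R|\le K\sqrt n$, and the numerator of (2) is at most $\|\mathcal H\|_F^2\le Kn^2$. It remains to bound $w=\sum_k\|R(u_k)^HV_k\|_F^2$ from below.

For fixed $M$ and $V$, the variable $w$ is chi-squared with $Nnd$ degrees of freedom. Take $\delta$-nets for $M$ in the spectral norm and for each $V_k$ in the Frobenius norm. A net for $M$ comes from the real form in Theorem 1, by exponentiating a net of skew-symmetric matrices. Allowing for each number of real rows, there are at most $n(K/\delta)^{n(n-1)/2+npd}$ points.

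Passing to the net changes $\sqrt w$ by at most $K\delta\sqrt n\,|\mathcal R|$, which is $O(\delta n)$. So the probability that $|\mathcal R|\le K\sqrt n$ and $w\le\delta^2n^2$ for some $M,V$ is at most
$$n\,(K/\delta)^{n(n-1)/2+npd}\,(K\delta)^{Nnd}.$$
The exponent of $\delta$ is at least $\varepsilon n^2/2-nd^2$. For a small fixed $\delta$, the probability is at most $e^{-n^2}$. Outside these events, (2) is at most $K/(K+\delta^2)$. ∎

## 5 Examples

**Example 1.** Table 2 evaluates Theorem 1 for the five formats that [8] tabulates with $d=c-1$. The limits refer to almost every tensor of each format. Learning the transform adds at most six samples to the limit for a fixed transform.

**Table 2.** Upper limits on $m$ for trace ratio one

| Format | $n_1\times n_3$ | $c$ | Fixed transform | Unitary transform | Any transform | Smallest $m$ in [8] |
|---|---|---|---|---|---|---|
| ORL | $112\times92$ | 40 | 113 | 114 | 115 | 240 |
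| Extended YaleB | $100\times100$ | 38 | 101 | 102 | 103 | 1459 |
| COIL20 | $128\times128$ | 20 | 129 | 132 | 135 | 864 |
| COIL100 | $128\times128$ | 100 | 129 | 129 | 130 | 4320 |
| FEI | $480\times640$ | 200 | 481 | 482 | 484 | 1680 |

**Example 2.** Theorem 2 cannot hold for almost every tensor, so Theorem 4 needs an assumption on the distribution. Let $t\ge1$. Take $\mathcal R^{(1)}$ with $\sigma_{p-d+1}(\mathcal R^{(1)})=1$, and let the other slices vanish. Every unitary transform has a row whose first entry has modulus at least $n^{-1/2}$. The corresponding transformed slice keeps rank above $p-d$ under every perturbation of $\mathcal R$ of Frobenius norm below $n^{-1/2}$. On this open set no unitary transform gains even one sample.

**Example 3.** Our limits concern trace ratio one, which is what [8] guarantees. The formula can also be optimal with a smaller value. Let $c=2$ and $\mathcal H\ne0$, and suppose that $S_t(u)=\overline X(u)\overline X(u)^T$ is invertible for every real $u\ne0$.

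By the theorem of Yamabe and Yujobô [20], every continuous real function on the sphere is constant on some orthonormal basis. Apply this to $H(u)^TS_t(u)^{-1}H(u)$, and call the common value $\rho$, which is positive. Then $F_k=S_t(u_k)^{-1}H(u_k)$ has ratio $\rho$ in every slice, and $H(u_k)H(u_k)^T\preceq\rho S_t(u_k)$. So for this transform the normalized closed form maximizes (2), however large $m$ is.

## 6 Conclusion

For generic data, learning a unitary transform extends the null-space closed form by at most $(n_3-1)/(2(c-1))$ samples beyond $n_1+1$. Gaussian data of proportional dimensions attain this gain asymptotically when either the number of classes or the number of excess samples is bounded.

Several questions remain open. We have not treated Gaussian data when $c$ and $m-n_1$ both grow, or noise that is correlated along the tubes. The proof of Theorem 3 establishes existence and gives no algorithm for finding the transform. Our results concern the training objective and make no claim about test accuracy.
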